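\documentclass[a4paper]{scrartcl}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\FSAT}{\textsc{Formula SAT}}
\newcommand{\coverILP}{\textsc{Cover ILP}}
\newcommand{\packingILP}{\textsc{Packing ILP}}
\newcommand{\add}{\mathrel{{+}{=}}}

\title{On Exponential Kernel Lower Bounds for Integer Linear Programs: Formulas, Cycles and Few Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the feasibility problem for integer linear programs (ILPs) can be compressed in terms of the numbers $n$ of variables and $m$ of constraints. Kratsch (2013) ruled out kernels of size polynomial in $n+m$, even with three nonzero entries per row and column. First, we show that a Boolean formula on $v$ variables, of any length and depth, can be turned in polynomial time into an equivalent ILP with $\Oh(v)$ variables and constraints, and with two nonzero entries per row and column. Hence there is no compression of size $2^{o(n+m)}$ unless the nondeterministic exponential time hypothesis fails, which matches the known upper bound. Moreover, the problem is hard for every level of the WK and MK kernelization hierarchies. Second, we reduce every ILP with $n$ variables, in polynomial time, to one with $\Oh(n^2)$ variables and constraints. Thus the parameters $n$ and $n+m$ are equivalent as far as polynomial kernels and Turing kernels are concerned.
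\end{abstract}

\section{Introduction}

An integer linear program with few variables and few constraints has few coefficients, but these may be very long. This work is about how much computation long coefficients can express, and what that means for preprocessing. We use the language of \emph{kernelization}: a polynomial-time algorithm has to replace its input by an equivalent instance whose size is bounded in terms of a parameter. A \emph{compression} may output an instance of another problem, and a \emph{Turing kernelization} may ask many small questions instead of one (see Section~\ref{sec:prelim}).

\textbf{ILP feasibility.} In \textsc{Integer Linear Program Feasibility} (ILPF) we are given $A\in\Z^{m\times n}$ and $b\in\Z^m$, of total encoding length $N$, and ask whether $Az\leq b$ has a solution $z\in\Z^n$. The problem is fixed-parameter tractable in $n$ by Lenstra~\cite{Lenstra}. Kannan~\cite{Kannan87} solves it in time $n^{\Oh(n)}N^{\Oh(1)}$, and a recent preprint of Luo~\cite{Luo} in deterministic time $2^{\Oh(n)}N^{\Oh(1)}$. The latter gives a kernelization of size $\Oh(2^{\varepsilon n})$ for every fixed $\varepsilon>0$, because longer instances can be solved in polynomial time.

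On the negative side, Kratsch~\cite{Kratsch} proved that ILPF($n+m$) has no polynomial compression unless NP~$\subseteq$~coNP/poly. His result holds already with three variables per constraint and three constraints per variable. The proof is a cross-composition, so by a recent theorem of Fomin and Golovach~\cite{FG} it suffices to assume NP~$\neq$~coNP. To our knowledge this is the strongest kernel lower bound known for ILPF($n+m$).

This leaves a gap between polynomial and exponential size. It also says nothing about Turing kernels, for which the available evidence is hardness in the hierarchy
\[
\mathrm{MK}[1]\subseteq\mathrm{WK}[1]\subseteq\mathrm{MK}[2]\subseteq\mathrm{WK}[2]\subseteq\cdots
\]
of Hermelin et al.~\cite{HKSWW}. For the parameter $n$ alone, an exponential lower bound and MK[2]-hardness are easy to get from CNF satisfiability by spending one constraint per clause (see also~\cite{KratschSparse} for sparse programs). With $m$ in the parameter this route is closed. Indeed, W{\l}odarczyk~\cite{Wlodarczyk} showed that programs with few constraints and short coefficients capture exactly WK[1].

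We show that long coefficients let a few constraints evaluate an arbitrary formula. Call an ILP \emph{cyclic} if it has the form
\[
a_iz_i-c_iz_{i+1}\leq b_i\qquad(i=1,\ldots,n),
\]
where $z_{n+1}=z_1$ and all $a_i,c_i$ are positive integers. Every constraint then has two variables, and every variable is in two constraints. Let NETH denote the nondeterministic exponential time hypothesis.

\begin{theorem}\label{thm:main}
Given a Boolean formula on $v$ variables, of any length and depth, one can compute in polynomial time a cyclic ILP with $\Oh(v)$ variables and constraints that is feasible if and only if the formula is satisfiable. Consequently, the following hold for ILPF($n+m$), even on cyclic instances.
\begin{enumerate}
\item It has no kernelization or compression of size $2^{o(n+m)}$ unless NETH fails, and none of polynomial size unless $\mathrm{NP}=\mathrm{coNP}$.
\item It is hard for $\mathrm{WK}[i]$ and $\mathrm{MK}[i]$ for every $i$. A polynomial Turing kernelization for it would give one for every problem in these classes.
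\end{enumerate}
\end{theorem}

The size bound matches the kernels of size $\Oh(2^{\varepsilon n})$ mentioned above. The sparseness is optimal as well: with one variable per constraint, or one constraint per variable, the system splits into trivial parts. We know of no earlier hardness result for all levels of the hierarchy, even for ILPF($n$).

\textbf{Removing constraints.} ILPF($n+m$) looks like a small special case of ILPF($n$), where the number of constraints may be exponential in the parameter. Our second result shows that it is not easier to compress at all. The proof is in Section~\ref{sec:sparsify}.

\begin{theorem}\label{thm:sparsify}
An ILPF instance with $n$ variables and encoding length $N$ can be transformed in polynomial time into an equivalent cyclic ILP with $\Oh(n\log N)$ variables and constraints. The bound can also be made $\Oh(n^2\log n)$ using~\cite{Kannan87}, and $\Oh(n^2)$ using~\cite{Luo}. In particular, ILPF($n$) and ILPF($n+m$) are equivalent under polynomial parameter transformations.
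\end{theorem}

Thus every lower bound against polynomial kernels or Turing kernels for ILPF($n$), under whatever assumption, holds also for cyclic ILPF($n+m$). The new variables necessarily take large values: if all variable ranges have bit length polynomial in $n+m$, then there is a polynomial kernel, by the Frank--Tardos technique as used by Etscheid et al.~\cite{EKMR}.

\textbf{Covering and packing ILPs.} Both theorems carry over to covering and packing ILPs with a single constraint. As a complement, we reduce the $\Oh(k^{r^2+r})$ constraints in Kratsch's kernel for covering ILPs with $r$ variables per constraint and cost bound $k$ to $\Oh(k^r)$. The exponent $r$ is optimal. These results are in Section~\ref{sec:further}.

\textbf{Techniques and their sources.} We let each integer variable stand for a polynomial evaluated at a huge number, which is Kronecker substitution. The main technical point is that the ILP, although it cannot inspect digits, gains no spurious solutions in this way. A single identity between polynomials then expresses many linear conditions at once. For Theorem~\ref{thm:main} these conditions are the steps of a register program of Ben-Or and Cleve~\cite{BC}, which we place at the poles of three rational functions. The closest idea we know of is Ferman's degeneration of Hankel determinants to continuants~\cite{Ferman}, which concerns arithmetic circuit depth.

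The passage to cyclic ILPs builds on the encoding by simultaneous Diophantine approximation that Lagarias~\cite{Lagarias} used to prove NP-hardness with two variables per inequality. For NP-hardness of path-like systems of equations see Bria\'nski et al.~\cite{BLPPR}. Theorem~\ref{thm:sparsify} uses three further known ideas: the dyadic subdivision of slacks of Cook et al.~\cite{CHKM}, bases of maximum determinant (barycentric spanners~\cite{AK}), and sign tests by rational functions in the tradition of Newman~\cite{Newman} and Beigel et al.~\cite{BRS}.

\section{Preliminaries}\label{sec:prelim}

A \emph{compression of size $s$} for a parameterized problem is a deterministic polynomial-time many-one reduction to some language that maps instances with parameter $k$ to strings of length at most $s(k)$. It is a \emph{kernelization} if the target is the problem itself. A \emph{polynomial Turing kernelization} decides the problem in polynomial time using oracle queries of length $k^{\Oh(1)}$. A \emph{polynomial parameter transformation} (PPT) is a polynomial-time many-one reduction whose output parameter is $k^{\Oh(1)}$. If a problem has a PPT to a problem with a polynomial compression or Turing kernelization, then it has one too~\cite[Lemma~1]{HKSWW}.

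\FSAT($v$) is the satisfiability problem for formulas over $\{\wedge,\vee,\neg\}$, parameterized by the number $v\geq1$ of distinct variables. The class MK[$i$] consists of the problems with a PPT to certain special cases of \FSAT($v$) of bounded depth, and $\mathrm{WK}[i]\subseteq\mathrm{MK}[i+1]$~\cite[Definition~4 and Lemma~8]{HKSWW}. (Numbers refer to the arXiv version.) Hence every problem in the hierarchy has a PPT to \FSAT($v$).

\emph{NETH} (cf.~\cite{CGIMPS}) states that, for some $\delta>0$, no nondeterministic algorithm recognizes the unsatisfiable $3$-CNF formulas $\varphi$ on $v$ variables in time $2^{\delta v}|\varphi|^{\Oh(1)}$.

We use two classical facts. From $Az\leq b$ one can compute in polynomial time an integer $U\geq1$ such that, if there is an integer solution, there is one with $\|z\|_\infty\leq U$~\cite[Section~17.1]{Schrijver}. A formula $\varphi$ can be converted in polynomial time into an equivalent formula of depth $\Oh(\log|\varphi|)$ over binary $\wedge$ and $\neg$~\cite{Spira}. We write $[\,\cdot\,]$ for the $0/1$ truth value of a statement. Denominators in constraints are cleared without comment.

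Both of our reductions go through the following intermediate object.

\begin{definition}
A \emph{switched system} consists of bits $x_1,\ldots,x_v$, unknown polynomials $y_1,\ldots,y_k\in\Q[t]$ with degree bounds $d_1,\ldots,d_k\geq0$, and $e\geq1$ equations
\[
\sum_{i=1}^k a_{ji}(t)\,y_i(t)=0\qquad(j=1,\ldots,e)
\]
with given $a_{ji}\in\Q[t]$. An equation may carry a \emph{guard} of the form $x_\nu=0$ or $x_\nu=1$. For $x\in\{0,1\}^v$, an equation is \emph{active} if it has no guard or its guard holds. An \emph{$x$-solution} is a tuple $y$ that respects the degree bounds and satisfies all active equations. Unknowns with degree bound $0$ are called \emph{scalars}. The \emph{order} of the system is $v+k+e$.
\end{definition}

Polynomials are encoded by their full coefficient lists, and degree bounds in unary. Note that the order does not depend on the degrees.

\section{A tight kernel lower bound for ILPs with few variables and constraints}\label{sec:lower}

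This section contains the proof of Theorem~\ref{thm:main}. Our first lemma turns a switched system into an ILP with one variable per unknown. Substituting a large integer $B$ for $t$ clearly maps polynomial solutions to integer solutions. The difficulty is the converse, since the base-$B$ digits of an integer solution may produce carries.

\begin{lemma}\label{lem:simulate}
Given a switched system and an integer $H\geq1$, one can compute in polynomial time an ILP with variables $x_1,\ldots,x_v,Y_1,\ldots,Y_k$ and $2(v+k+e)$ constraints that forces $x\in\{0,1\}^v$ and has the following properties for each such $x$.
\begin{enumerate}
\item[(a)] For every integer solution $(x,Y)$ there is an $x$-solution $y$ with $y_i=Y_i$ for all scalars $y_i$.
\item[(b)] For every $x$-solution $y$ with integer coefficients of absolute value at most $H$ there is an integer solution $(x,Y)$ with $Y_i=y_i$ for all scalars $y_i$.
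\item[(c)] If a scalar $y_i$ is nonzero in some $x$-solution, then there is an integer solution $(x,Y)$ with $Y_i\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clear denominators, so that all $a_{ji}\in\Z[t]$. Let $S\geq2$ be an integer bounding the sum of the absolute values of all their coefficients. Put
\[
\delta=\max_{j,i}\deg a_{ji}+\max_i d_i,\qquad W=e(\delta+1),\qquad \Delta=W!\,S^W.
\]
By Cramer's rule, the kernel of an integer matrix of rank at most $W$ with entries bounded by $S$ has a basis of integer vectors with entries bounded by $\Delta$. Increase $H$ if necessary so that $H\geq\Delta$, and let $B=4W\Delta HS+1$. The ILP is
\[
0\leq x_\nu\leq1,\qquad |Y_i|\leq2HB^{d_i},\qquad
\Bigl|\sum_i a_{ji}(B)Y_i\Bigr|\leq2HSB^{\delta}\gamma_j,
\]
where $\gamma_j$ is $0$, $x_\nu$, or $1-x_\nu$ according as equation $j$ has no guard, the guard $x_\nu=0$, or the guard $x_\nu=1$. All numbers have polynomial bit length. For an inactive equation, the last constraint follows from the bounds on $Y$.

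Fix $x$, and let $A(t)$ be the matrix $(a_{ji})$ with the inactive rows replaced by zero. We identify $e$-tuples of polynomials of degree at most $\delta$ with vectors in $\Q^W$. In the monomial bases, the map $y\mapsto Ay$ has an integer matrix with $W$ rows and entries bounded by $S$.

For (b), take $Y=y(B)$. For (c), the $x$-solutions have a basis of integer vectors with entries bounded by $\Delta\leq H$. One of these has $y_i\neq0$, and we apply (b) to it or to its negative.

For (a), let $(x,Y)$ be an integer solution. Write $Y_i=\eta_i(B)+\lambda_i(B)$, where $\eta_i=\lfloor Y_i/B^{d_i}\rfloor\,t^{d_i}$, and $\lambda_i$ has degree less than $d_i$ and coefficients in $\{0,\ldots,B-1\}$. The coefficient of $\eta_i$ has absolute value at most $2H\leq B$. Since $A(\eta+\lambda)$ vanishes at $t=B$, we have
\begin{equation}\label{eq:carry}
A(\eta+\lambda)=(t-B)\,c
\end{equation}
for some $c\in\Z[t]^e$ of degree less than $\delta$.

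The \emph{carries} $c$ are small. All coefficients on the left of~\eqref{eq:carry} are bounded by $SB$. So consecutive coefficients of any entry of $c$ satisfy $|c_{\mu-1}-Bc_\mu|\leq SB$, where $c_{-1}=0$. By induction, $|c_\mu|\leq2S$ for all $\mu$.

Now consider the subspace $V=\{Aq:q\in\Q[t]^k,\ \deg q_i<d_i\text{ for all }i\}$ of $\Q^W$. Its orthogonal complement has a basis of integer vectors $w$ with entries bounded by $\Delta$. As $A\lambda\in V$, equation~\eqref{eq:carry} gives for each such $w$
\[
B\,|\langle w,c\rangle|=|\langle w,\,tc-A\eta\rangle|\leq W\Delta(2S+2HS)<B.
\]
The number $\langle w,c\rangle$ is an integer, so it is zero. Hence $c\in V$, say $c=Aq$ with $\deg q_i<d_i$. Define
\[
y=\eta+\lambda-(t-B)q.
\]
Then $Ay=0$, $\deg y_i\leq d_i$, and $y(B)=Y$. In particular $y_i=Y_i$ for all scalars.
\end{proof}

Next we collect three tools for building switched systems. To \emph{impose} a condition means to add unknowns and equations that can be satisfied exactly when the old unknowns meet the condition.

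\begin{lemma}\label{lem:tools}
Each of the following can be done in polynomial time.
\begin{enumerate}
\item[(i)] (Pointwise equations.) Given distinct rationals $\alpha_1,\ldots,\alpha_D$ and rationals $c_{p,i}$, impose all conditions $\sum_i c_{p,i}\,y_i(\alpha_p)=0$, for $p=1,\ldots,D$, with one new unknown and one equation.
\item[(ii)] (Selection.) Let $\lambda_0,\ldots,\lambda_{2^\beta-1}$ be rational linear combinations of unknowns of degree less than $D$, and let $x_1,\ldots,x_\beta$ be bits. With $\Oh(\beta)$ new unknowns and equations, define an unknown equal to $\lambda_h$, where $h=\sum_\nu2^{\nu-1}x_\nu$. All coefficients of the new unknowns are coefficients of $\lambda_0,\ldots,\lambda_{2^\beta-1}$.
\item[(iii)] (Summation.) For an unknown $u$ of degree less than $D$, where $D\geq2$, define a scalar equal to $\sum_{p=1}^Du(p)$ with $\Oh(1)$ new unknowns and equations.
\end{enumerate}
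\end{lemma}

\begin{proof}
(i) Interpolate polynomials $C_i$ of degree less than $D$ with $C_i(\alpha_p)=c_{p,i}$. Add the equation $\sum_iC_iy_i=q\cdot\prod_p(t-\alpha_p)$, where $q$ is new and has degree bound $\max_id_i$.

(ii) Add an unknown $R_\beta$ of degree less than $2^\beta D$ and the equation $R_\beta=\sum_{h'}t^{h'D}\lambda_{h'}$. For $\nu=\beta,\ldots,1$ add unknowns $R_\nu^0,R_\nu^1,R_{\nu-1}$ of degree less than $2^{\nu-1}D$ and the equation
\[
R_\nu=R_\nu^0+t^{2^{\nu-1}D}R_\nu^1.
\]
Also add $R_{\nu-1}=R_\nu^0$ with guard $x_\nu=0$, and $R_{\nu-1}=R_\nu^1$ with guard $x_\nu=1$. Each step keeps the lower or the upper half of the coefficient list, so $R_0=\lambda_h$.

(iii) Let $P=\prod_{p=1}^D(t-p)$. Add an unknown $\bar u$ of degree less than $D$, and impose $\bar u(p)=P'(p)u(p)$ for all $p$ by (i). By Lagrange's formula, the coefficient of $t^{D-1}$ in $\bar u$ is $\sum_p\bar u(p)/P'(p)=\sum_pu(p)$. The equation $\bar u=\omega t^{D-1}+u'$, with a new scalar $\omega$ and a new unknown $u'$ of degree less than $D-1$, extracts it.
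\end{proof}

We can now evaluate formulas. Pointwise equations do not by themselves pass a value from one point to the next. To do that, we use that $t/(t-\alpha)$ is close to $0$ for $0<t\ll\alpha$ and close to $1$ for $t\gg\alpha$. A sum of such terms with widely spaced poles can therefore record the whole history of a register.

\begin{lemma}\label{lem:formula}
Given a formula $\varphi$ on variables $x_1,\ldots,x_v$, one can compute in polynomial time an ILP with $\Oh(v)$ variables and constraints whose integer solutions, projected to $x$, are exactly the satisfying assignments of $\varphi$.
\end{lemma}

\begin{proof}
We may assume that $\varphi$ is a formula over $\wedge$ and $\neg$ of logarithmic depth. Put $x_0=1$.

\textbf{A register program.} We recall the construction of Ben-Or and Cleve~\cite{BC}. There are three registers $R_1,R_2,R_3$, and an instruction has the form $R_r\add\epsilon x_\nu R_s$ with $r\neq s$, $\epsilon=\pm1$, and $0\leq\nu\leq v$. For each subformula $\psi$, each $r\neq s$, and each $\epsilon$, there is a program whose only net effect is $R_r\add\epsilon\psi(x)R_s$. For a variable this is one instruction. For $\neg\psi$ use $R_r\add\epsilon R_s$ followed by $R_r\add-\epsilon\psi R_s$. For $\psi\wedge\chi$ let $R_q$ be the third register and use
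\[
R_r\add-\epsilon\psi R_q,\qquad R_q\add\chi R_s,\qquad R_r\add\epsilon\psi R_q,\qquad R_q\add-\chi R_s.
\]
The length grows by a factor of at most four per level. We thus obtain a program of polynomial length $D$ for $R_1\add\varphi R_2$. At least one of its instructions writes to $R_1$.

Let instruction $j$ be $R_{r_j}\add\epsilon_jx_{\nu_j}R_{s_j}$, and put $c_j=\epsilon_jx_{\nu_j}\in\{-1,0,1\}$. Start with the register contents $(\iota_1,\iota_2,\iota_3)=(0,1,0)$, and let $u^*_j$ be the amount added in step $j$. Then
\begin{equation}\label{eq:exact}
u_j^*=c_j\Bigl(\iota_{s_j}+\sum_{i<j:\ r_i=s_j}u_i^*\Bigr)\quad(1\leq j\leq D),
\qquad\varphi(x)=\sum_{j:\ r_j=1}u_j^*.
\end{equation}

\textbf{Construction.} Let $K=8D^24^D+1$, $\alpha_j=K^j$, and $P_r=\prod_{j:\,r_j=r}(t-\alpha_j)$ for $r=1,2,3$. We build a switched system on the bits $x_1,\ldots,x_v$.
\begin{enumerate}
\item Introduce a scalar $g$, and unknowns $y_1,y_2,y_3$ with $\deg y_r\leq\deg P_r$.
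\item For $s=1,2,3$ and $1\leq\nu\leq v$, introduce an unknown $y_{s,\nu}$ with the degree bound of $y_s$. Add $y_{s,\nu}=y_s$ with guard $x_\nu=1$, and $y_{s,\nu}=0$ with guard $x_\nu=0$. Writing $y_{s,0}$ for $y_s$, we have $y_{s,\nu}=x_\nu y_s$ for all $\nu$.
\item By four applications of Lemma~\ref{lem:tools}(i), impose $y_r(0)=\iota_rP_r(0)\,g$ for $r=1,2,3$, and
\begin{equation}\label{eq:residue}
\frac{y_{r_j}(\alpha_j)}{\alpha_jP'_{r_j}(\alpha_j)}=\epsilon_j\,\frac{y_{s_j,\nu_j}(\alpha_j)}{P_{s_j}(\alpha_j)}\qquad(1\leq j\leq D).
\end{equation}
The denominators are nonzero constants, because the $\alpha_j$ are distinct and $r_j\neq s_j$.
\item Let $d=\deg P_1\geq1$. Add $y_1=\omega t^d+y'$ with a new scalar $\omega$ and a new unknown $y'$ of degree less than $d$.
\end{enumerate}
The system has order $\Oh(v)$ and is computed in polynomial time. Apply Lemma~\ref{lem:simulate} with $H=1$, and add the constraints $g\geq1$ and $2\omega\geq g$ on the variables for these two scalars. This is the desired ILP.

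\textbf{The solutions of the system.} Fix $x$. Partial fraction decomposition of $y_r/(tP_r)$ shows that the polynomials $y_r$ of degree at most $\deg P_r$ with $y_r(0)=\iota_rP_r(0)g$ correspond bijectively to the expressions
\[
\frac{y_r(t)}{P_r(t)}=\iota_rg+\sum_{i:\ r_i=r}u_i\,\frac{t}{t-\alpha_i},\qquad u_i\in\Q.
\]
Here $u_j$ is the left side of~\eqref{eq:residue}. Letting $t\to\infty$ for $r=1$ gives $\omega=\sum_{j:\,r_j=1}u_j$. So the $x$-solutions correspond to the pairs $(g,u)\in\Q\times\Q^D$ with
\begin{equation}\label{eq:approx}
u_j=c_j\Bigl(\iota_{s_j}g+\sum_{i:\ r_i=s_j}u_i\,\frac{\alpha_j}{\alpha_j-\alpha_i}\Bigr)\qquad(1\leq j\leq D).
\end{equation}

Write the recurrence in~\eqref{eq:exact} as $u^*=a+Tu^*$, where $T$ is strictly lower triangular and all entries of $a$ and $T$ lie in $\{-1,0,1\}$. For $i\neq j$ we have
\[
\Bigl|\frac{\alpha_j}{\alpha_j-\alpha_i}-[i<j]\Bigr|=\frac1{K^{|i-j|}-1}\leq\frac1{K-1}.
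\]
The index $i=j$ does not occur in the sum in~\eqref{eq:approx}. Hence~\eqref{eq:approx} reads $u=ga+(T+E)u$ for a matrix $E$ with entries bounded by $1/(K-1)$.

We use the maximum norm and its operator norm. Forward substitution gives $\|(I-T)^{-1}\|\leq2^D$. Therefore $\|u^*\|\leq2^D$, and $G=(I-T)^{-1}E$ satisfies
\[
\|G\|\leq\frac{2^DD}{K-1}=\frac1{8D2^D}.
\]
For $g=1$, equation~\eqref{eq:approx} is equivalent to $u=u^*+Gu$. It has a unique solution, which satisfies $\|u\|\leq2^{D+1}$ and $\|u-u^*\|=\|Gu\|\leq1/(4D)$. By homogeneity we conclude:
\begin{quote}
$(*)$\quad There is an $x$-solution with $g=1$, and every $x$-solution with $g\neq0$ satisfies $|\omega/g-\varphi(x)|\leq1/4$.
\end{quote}

\textbf{Soundness.} An integer solution of the ILP yields, by Lemma~\ref{lem:simulate}(a), an $x$-solution with $g\geq1$ and $\omega/g\geq1/2$. By $(*)$ we get $\varphi(x)=1$.

\textbf{Completeness.} Let $\varphi(x)=1$. By $(*)$ and Lemma~\ref{lem:simulate}(c), the constraints from that lemma have an integer solution with this $x$ and with $g\geq1$. By Lemma~\ref{lem:simulate}(a) and $(*)$, this solution has $\omega\geq3g/4$. So it also satisfies $2\omega\geq g$.
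\end{proof}

It remains to make the ILP cyclic. We encode the whole solution vector in a single integer by Chinese remaindering, and test the constraints one after another on copies of that integer. The tests themselves force the copies to be equal.

\begin{lemma}\label{lem:cycle}
An ILPF instance with $n$ variables and $m$ constraints can be transformed in polynomial time into an equivalent cyclic ILP with $2(n+m)$ variables and $2(n+m)$ constraints.
\end{lemma}

\begin{proof}
With $U$ as in Section~\ref{sec:prelim}, the instance is equivalent to a system
\[
l_j\leq a_j^Tz\leq u_j\qquad(1\leq j\leq n+m),\qquad l_j=-\|a_j\|_1U.
\]
Here the first $n$ rows are the bounds $-U\leq z_j\leq U$, and the others come from the given constraints. Let $C$ be the maximum of all $|l_j|$ and $|u_j|$, so $C\geq U\geq1$.

\textbf{Construction.} Put $p=4Cn\cdot n!+1$, and $p_i=p+i\cdot n!$ for $1\leq i\leq n$. The $p_i$ are pairwise coprime: a prime dividing two of them divides $n!$, whereas $p_i\equiv1\pmod{n!}$. Also $1\leq p_i/p\leq1+1/(4C)$. Let $\rho_j(z)=\sum_ia_{ji}z_i/p_i$. Then
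\begin{equation}\label{eq:rho}
|p\,\rho_j(z)-a_j^Tz|\leq1/4\qquad\text{whenever }\|z\|_\infty\leq U.
\end{equation}
Let $\theta_j$ be the number in $[1,2)$ that differs from $\sum_ia_{ji}/p_i$ by an integer. For integers $X$ and $z_1,\ldots,z_n$ we have
\begin{equation}\label{eq:crt}
\theta_jX-\rho_j(z)\in\Z\qquad\text{whenever }X\equiv z_i\pmod{p_i}\text{ for all }i.
\end{equation}
The cyclic ILP has variables $X_j,Y_j$ for $1\leq j\leq n+m$, with $X_{n+m+1}=X_1$, and constraints
\begin{equation}\label{eq:cycle}
\theta_jX_j-Y_j\leq\frac{u_j+1/2}p,\qquad Y_j-\theta_jX_{j+1}\leq\frac{1/2-l_j}p.
\end{equation}

\textbf{Soundness.} Take an integer solution. Adding the two constraints in~\eqref{eq:cycle} gives
\[
\theta_j(X_j-X_{j+1})\leq(2C+1)/p<1\leq\theta_j.
\]
By integrality $X_j\leq X_{j+1}$. Going around the cycle, all $X_j$ have the same value $X$. Hence
\[
l_j-1/2\leq p(\theta_jX-Y_j)\leq u_j+1/2\qquad\text{for all }j.
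\]
For $i\leq n$ put $z_i=p_i(\theta_iX-Y_i)$. Since $\theta_i=1+1/p_i$, this is an integer congruent to $X$ modulo $p_i$. Moreover, $|z_i|\leq(U+1/2)(1+1/(4C))<U+1$, so $\|z\|_\infty\leq U$.

By~\eqref{eq:crt}, the numbers $\theta_jX-Y_j$ and $\rho_j(z)$ differ by an integer. Both have absolute value at most $(C+1/2)/p<1/2$, so they are equal. Now~\eqref{eq:rho} gives $a_j^Tz\leq u_j+3/4$, and therefore $a_j^Tz\leq u_j$. Thus $z$ solves the given instance.

\textbf{Completeness.} Given a solution $z$ with $\|z\|_\infty\leq U$, choose $X$ with $X\equiv z_i\pmod{p_i}$ for all $i$. Set $X_j=X$ and $Y_j=\theta_jX-\rho_j(z)$. These are integers by~\eqref{eq:crt}, and they satisfy~\eqref{eq:cycle} by~\eqref{eq:rho}.
\end{proof}

Since $X$ may be taken arbitrarily large, the lemma also holds under the convention that all variables are nonnegative.

The last ingredient is the collision argument of Fomin and Golovach~\cite{FG}, which removes the advice from the theorem of Fortnow and Santhanam~\cite{FS}. We need it for an arbitrary size bound, and give the proof in Appendix~\ref{app:collision}.

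\begin{lemma}\label{lem:collision}
Suppose that \FSAT($v$) has a compression of size $s$. Then there is a nondeterministic algorithm that, given a formula $\varphi$ on $v$ variables and an integer $b\geq s(v)$, runs in time $(b+|\varphi|)^{\Oh(1)}$ and has an accepting run if and only if $\varphi$ is unsatisfiable.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:formula} and~\ref{lem:cycle} give the reduction. It is a PPT from \FSAT($v$), which proves the second claim.

A compression of size $2^{o(n+m)}$ for cyclic instances yields a compression of size $2^{o(v)}$ for \FSAT($v$). For every $\varepsilon>0$ we may then apply Lemma~\ref{lem:collision} with $b=\Oh(2^{\varepsilon v})$. The exponent in its running time does not depend on $\varepsilon$, so NETH fails. For a polynomial compression we may take $b=v^{\Oh(1)}$, which puts unsatisfiability in NP.
\end{proof}

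\section{Reducing the number of constraints of an arbitrary ILP}\label{sec:sparsify}

We turn to Theorem~\ref{thm:sparsify}. Lemma~\ref{lem:formula} does not suffice here, because the variables of the given ILP may have far too many bits. Instead, the new ILP selects a simplex from a family with short descriptions. It then checks that the point $z$ lies in the simplex, and that all corners of the simplex satisfy all given constraints. The second check is the main work, and is done for all corners and constraints at once.

Add the bounds $|z_i|\leq U$ to the instance, and denote the resulting constraints by $a_j^Tz\leq b_j$ for $1\leq j\leq m$. The vectors $a_j$ now span $\Q^n$. Define the scaled slacks
\[
s_j(z)=4n\,(b_j+1-a_j^Tz).
\]
An integer point $z$ is feasible if and only if $s_j(z)>0$ for all $j$. In that case $4n\leq s_j(z)\leq2^L$ for all $j$, where $L=N^{\Oh(1)}$ is an integer that we can compute. Let $\F$ be the following list of $N^{\Oh(1)}$ affine functions:
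\[
2^{-\kappa}s_j-\mu\qquad(1\leq j\leq m,\quad0\leq\kappa\leq L,\quad0\leq\mu<8n;\quad\kappa,\mu\in\Z).
\]
Call $(f_1,\ldots,f_n)\in\F^n$ \emph{regular} if the linear parts of the $f_\ell$ are linearly independent. Its \emph{corners} are then the unique points $q^0,\ldots,q^n\in\Q^n$ with
\begin{equation}\label{eq:corners}
f_\ell(q^i)=n\,[i=\ell]\qquad(1\leq\ell\leq n,\ 0\leq i\leq n).
\end{equation}
Conversely, if points satisfying~\eqref{eq:corners} exist, then the tuple is regular, as one sees by evaluating the linear parts at $q^i-q^0$. We say that the tuple \emph{locates} $z$ if $0\leq f_\ell(z)\leq1$ for all $\ell$.

\begin{lemma}\label{lem:simplex}
Let $z\in\Z^n$.
\begin{enumerate}
\item[(a)] If a regular tuple locates $z$ and has $s_j(q^i)>0$ for all $i,j$, then $z$ is feasible.
\item[(b)] If $z$ is feasible, then some regular tuple locates $z$ and has $s_j(q^i)\geq1$ for all $i,j$.
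\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\lambda_\ell=f_\ell(z)/n$ for $\ell\geq1$, and $\lambda_0=1-\sum_{\ell\geq1}\lambda_\ell$. These numbers are nonnegative. Every $f_\ell$ takes the same value at $z$ and at $\sum_i\lambda_iq^i$, so the two points are equal. Thus $z$ is a convex combination of the corners, and all $s_j(z)$ are positive.

(b) Let $w_j=-4na_j/s_j(z)$, so that $s_j(q)/s_j(z)-1=w_j^T(q-z)$ for all $q$. Choose $j_1,\ldots,j_n$ that maximize $|\det(w_{j_1},\ldots,w_{j_n})|$; the maximum is positive. By Cramer's rule, every $w_j$ is a linear combination of $w_{j_1},\ldots,w_{j_n}$ with coefficients in $[-1,1]$.

Choose $\kappa_\ell\in\{0,\ldots,L\}$ with $4n\leq2^{-\kappa_\ell}s_{j_\ell}(z)<8n$, and let
\[
f_\ell=2^{-\kappa_\ell}s_{j_\ell}-\lfloor2^{-\kappa_\ell}s_{j_\ell}(z)\rfloor.
\]
This tuple is regular and locates $z$. For all $i$ and $j$ we get
\[
\Bigl|\frac{s_j(q^i)}{s_j(z)}-1\Bigr|
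\leq\sum_{\ell=1}^n\frac{|s_{j_\ell}(q^i)-s_{j_\ell}(z)|}{s_{j_\ell}(z)}
\leq\frac1{4n}\sum_{\ell=1}^n|f_\ell(q^i)-f_\ell(z)|\leq\frac12.
\]
The last step holds because one summand is at most $n$ and all others are at most $1$. Hence $s_j(q^i)\geq s_j(z)/2\geq1$.
\end{proof}

Write $\sigma_{ij}=s_j(q^i)-1$. By Cramer's rule we can compute an integer $\Lambda=N^{\Oh(1)}$, $\Lambda\geq1$, such that $|\sigma_{ij}|<2^\Lambda$ for all regular tuples and all $i,j$. Put
\[
Q=m(n+1)\Lambda+1,\qquad
\R=\{2^\kappa(1+\mu/Q):\kappa,\mu\in\Z,\ 0\leq\kappa<\Lambda,\ 0\leq\mu<Q\},
\]
and let $D=m(n+1)|\R|$. Then $D=(Q-1)Q<Q^2$. The next lemma merges all $m(n+1)$ sign conditions into a single inequality on
\[
\Phi=\sum_{i=0}^n\sum_{j=1}^m\sum_{r\in\R}\frac{r^2}{(\sigma_{ij}+r)^2}.
\]
We say that $\Phi$ is \emph{defined} if no denominator vanishes.

\begin{lemma}\label{lem:sign}
Consider a regular tuple. If $s_j(q^i)\geq1$ for all $i,j$, then $\Phi$ is defined and $\Phi\leq D$. If $\Phi$ is defined and $\Phi\leq D$, then $s_j(q^i)>0$ for all $i,j$.
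\end{lemma}

\begin{proof}
If all $\sigma_{ij}\geq0$, then each of the $D$ terms is at most $1$. Now suppose that $\Phi$ is defined and some $\sigma_{ij}\leq-1$. Then $-\sigma_{ij}\in[1,2^\Lambda)$, so some $r\in\R$ satisfies $|\sigma_{ij}+r|\leq r/Q$. The corresponding term is at least $Q^2>D$, and all other terms are positive.
\end{proof}

The numbers $\sigma_{ij}$ depend on the selected tuple, so we cannot simply use them as coefficients. We multiply by them indirectly, by solving~\eqref{eq:corners} in homogeneous coordinates.

\begin{lemma}\label{lem:sparsify}
One can compute in polynomial time an ILP with $\Oh(n\log N)$ variables and constraints whose integer solutions, projected to $n$ of the variables, are exactly the feasible points $z\in\Z^n$.
\end{lemma}

\begin{proof}
Pad $\F$ by repetitions to length $2^\beta$, where $\beta=\Oh(\log N)$. We use $n$ groups of $\beta$ bits, so that an assignment $x$ to the bits selects a tuple $(f_1,\ldots,f_n)\in\F^n$. For an affine function $f(z)=c_0+c^Tz$, let $\bar f(u,w)=c_0u+c^Tw$ be its homogenization.

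\textbf{Construction.} We build two switched systems that share only the bits.

The \emph{first system} has scalars $z_0,z_1,\ldots,z_n$, and we write $z=(z_1,\ldots,z_n)$. By $n$ selections (Lemma~\ref{lem:tools}(ii) with degree bound $0$) it defines scalars $\zeta_\ell=2^L\bar f_\ell(z_0,z)$. The forms $2^L\bar f$ with $f\in\F$ have integer coefficients. So if $z_0=1$ and $z$ is an integer point with $\|z\|_\infty\leq U$, all unknowns have integer coefficients, bounded by a number $H$ that we can compute in polynomial time. We apply Lemma~\ref{lem:simulate} with this $H$, and add the constraints
\[
z_0=1,\qquad0\leq\zeta_\ell\leq2^L\quad(1\leq\ell\leq n).
\]

For the \emph{second system}, enumerate the triples $(i,j,r)$ in the definition of $\Phi$ as $(i_p,j_p,r_p)$ for $p=1,\ldots,D$. A \emph{table} is an unknown of degree less than $D$. Its values at $1,\ldots,D$ are arbitrary and determine it. A \emph{multiplier} with input table $u$ and output table $u'$ consists of the following.
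\begin{enumerate}
\item New tables $w=(w_1,\ldots,w_n)$.
\item For each $\ell$, a selection that defines the table $\bar f_\ell(u,w)$, using the $\ell$-th group of bits.
\item For each $\ell$, the pointwise equations
\[
\bar f_\ell(u(p),w(p))=n\,[i_p=\ell]\,u(p)\qquad(1\leq p\leq D).
\]
\item The pointwise equations
\[
u'(p)=\bar s_{j_p}(u(p),w(p))+(r_p-1)\,u(p)\qquad(1\leq p\leq D).
\]
\end{enumerate}
By Lemma~\ref{lem:tools}, a multiplier needs $\Oh(n\beta)$ unknowns and equations. It has two properties.
\begin{itemize}
\item If it has a solution in which all $u(p)$ are nonzero, then the points $w(p)/u(p)$ provide a solution of~\eqref{eq:corners}. So the selected tuple is regular.
\item If the tuple is regular, then for each $u$ there is exactly one choice of $w$ and $u'$, namely $w(p)=u(p)\,q^{i_p}$ and $u'(p)=(\sigma_{i_pj_p}+r_p)\,u(p)$.
\end{itemize}

The second system has a scalar $g$, tables $u_0,u_1,u_2,u_3$, and three multipliers. The first multiplier has input $g$, viewed as a constant table, and output $u_0$. It only serves to enforce regularity. The second has input $u_1$ and output $u_2$, and the third has input $u_2$ and output $u_3$. We impose $u_3(p)=r_p^2\,g$ for all $p$, and define the scalar $\omega=\sum_pu_1(p)$ by Lemma~\ref{lem:tools}(iii). For a regular tuple these conditions amount to
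\[
(\sigma_{i_pj_p}+r_p)^2\,u_1(p)=r_p^2\,g\qquad(1\leq p\leq D).
\]
Since all $r_p$ are nonzero, we conclude:
\begin{quote}
$(**)$\quad An $x$-solution with $g\neq0$ exists if and only if the selected tuple is regular and $\Phi$ is defined. Every such solution has $\omega/g=\Phi$.
\end{quote}
We apply Lemma~\ref{lem:simulate} with $H=1$, and add the constraints $g\geq1$ and $\omega\leq Dg$.

The final ILP is the union of the two parts. Both systems have order $\Oh(n\beta)=\Oh(n\log N)$, and they are computed in polynomial time because $D$ and $2^\beta$ are polynomial in $N$.

\textbf{Soundness.} Consider an integer solution, and apply Lemma~\ref{lem:simulate}(a) to both parts. The first part shows that the selected tuple locates $z$. By $(**)$, the second part shows that the tuple is regular and that $\Phi$ is defined and at most $D$. By Lemmas~\ref{lem:sign} and~\ref{lem:simplex}(a), the point $z$ is feasible.

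\textbf{Completeness.} Let $z$ be feasible, and let $x$ select the tuple from Lemma~\ref{lem:simplex}(b). The first part has an integer solution with this $x$ and this $z$ by Lemma~\ref{lem:simulate}(b). By Lemma~\ref{lem:sign}, $\Phi$ is defined and at most $D$. By $(**)$ and Lemma~\ref{lem:simulate}(c), the constraints for the second system have an integer solution with this $x$ and with $g\geq1$. By Lemma~\ref{lem:simulate}(a) and $(**)$, it satisfies $\omega=\Phi g\leq Dg$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparsify}]
Lemmas~\ref{lem:sparsify} and~\ref{lem:cycle} give the bound $\Oh(n\log N)$. If $\log N>n\log n$, then Kannan's algorithm solves the instance in polynomial time, and we output a fixed cyclic instance with the same answer. Otherwise the bound is $\Oh(n^2\log n)$. Using Luo's algorithm and the threshold $\log N>n$ gives $\Oh(n^2)$. This is a PPT from ILPF($n$) to ILPF($n+m$), and the identity is a PPT in the other direction.
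\end{proof}

\section{Further results}\label{sec:further}

The proofs for this section are in Appendix~\ref{app:further}. An instance of \coverILP\ consists of $A,b,c$ with nonnegative integer entries and a number $k$. It asks for an integer vector $z\geq0$ with $Az\geq b$ and $c^Tz\leq k$. In \packingILP\ these two inequalities are reversed. \textsc{Unbounded Subset Sum} asks whether one equation $a^Tz=b$ with positive integer coefficients has an integer solution $z\geq0$.

\begin{corollary}\label{cor:single}
Theorems~\ref{thm:main} and~\ref{thm:sparsify} remain true if cyclic ILPs are replaced by instances of \textsc{Unbounded Subset Sum}, or by instances of \coverILP\ or \packingILP\ with a single constraint. Parameterized by the number of variables, each of these problems is equivalent to ILPF($n$) under PPTs.
\end{corollary}

Our last result concerns $r$-\coverILP($k$), where each constraint has at most $r$ variables, $r$ is fixed, and the parameter is $k$. Kratsch~\cite{Kratsch} reduces this problem to $\Oh(k^{r^2+r})$ constraints with the sunflower lemma. A short application of representative sets gives the right exponent.

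\begin{theorem}\label{thm:cover}
For every fixed $r$, the problem $r$-\coverILP($k$) has a kernelization with at most $\binom{k+r}r$ constraints and total size $\Oh(k^r\log k)$.
\end{theorem}

For $r\geq2$, the special case $r$-\textsc{Hitting Set} has no compression of size $\Oh(k^{r-\varepsilon})$ for any $\varepsilon>0$, unless $\mathrm{NP}=\mathrm{coNP}$~\cite{DvM,FG}.

\section{Conclusion}

Bounding the number of constraints does not make ILP feasibility easier to compress. Under NETH, kernels for ILPF($n+m$) need exponential size, and this is tight. The problem is hard for the whole WK and MK hierarchy, and it is equivalent to ILPF($n$) under polynomial parameter transformations. All of this holds for a single cycle of two-variable inequalities, and for a single equation in nonnegative variables.

Two questions remain. Can formulas be replaced by Boolean circuits with $v$ inputs in Theorem~\ref{thm:main}? Our proof needs logarithmic depth to keep the register program short. And can the bound $\Oh(n^2)$ in Theorem~\ref{thm:sparsify} be lowered to $\Oh(n)$?

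\appendix

\section{Omitted proof from Section~\ref{sec:lower}}\label{app:collision}

\begin{proof}[Proof of Lemma~\ref{lem:collision}]
We follow~\cite{FG}. The algorithm keeps a list of partial assignments, starting with the empty one. The invariant is that, if $\varphi$ is satisfiable, some listed assignment extends to a satisfying one. For a nonempty set $S$ of partial assignments, let $\varphi_S$ be the formula stating that $\varphi$ holds and that some member of $S$ is extended. It uses the same $v$ variables, so its compression has at most $b$ bits.

In round $i=1,\ldots,v$, replace each listed assignment by its two extensions to $x_i$. Then repeat the following step while the list has at least $b+2$ members. Guess nonempty subsets $S,T$ of the first $b+2$ members, and an assignment $\pi\in S\setminus T$. Reject unless $\varphi_S$ and $\varphi_T$ have the same compression. Otherwise delete $\pi$ from the list.

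A successful guess always exists, since there are $2^{b+2}-1$ nonempty subsets and fewer than $2^{b+1}$ outputs. The deletion preserves the invariant: if $\pi$ extends to a satisfying assignment, then $\varphi_S$ is satisfiable, hence so is $\varphi_T$, and all members of $T$ remain listed.

After round $v$, accept if no listed assignment satisfies $\varphi$. An accepting run exists if and only if $\varphi$ is unsatisfiable. The list never has more than $2b+2$ members, so the time is polynomial in $b+|\varphi|$.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:further}}\label{app:further}

\subsection{Proof of Corollary~\ref{cor:single}}

\begin{proof}
It suffices to reduce an ILPF instance with $n$ variables and $m$ constraints to \textsc{Unbounded Subset Sum} with $n+m+1$ variables. Indeed, $a^Tz=b$ is expressed by the covering constraint $a^Tz\geq b$ with cost $a^Tz\leq b$, and likewise for packing. Conversely, all three problems are special cases of ILPF. The reduction is a standard aggregation of constraints (cf.~\cite{Kannan83}).

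After a translation we may assume that a feasible instance has a solution with $0\leq z_i\leq2U$ for all $i$. Introduce $m$ nonnegative slack variables. Compute an integer $T\geq1$ that bounds the sum of all $n+m$ variables for such solutions, and add one more nonnegative variable to bring this sum to exactly $T$. We obtain an equivalent system
\[
a_j^Tw=b_j\quad(1\leq j\leq m),\qquad\mathbf1^Tw=T,\qquad w\geq0.
\]
Let $C\geq1$ bound the absolute values of all $b_j$ and all entries of the $a_j$, and put $K=C(2T+2)+1$. Consider the single equation
\[
K^m(\mathbf1^Tw-T)+\sum_{j=1}^mK^{j-1}(a_j^Tw-b_j)=0.
\]
Every solution of the system satisfies it. Since $C\sum_jK^{j-1}\leq K^m/2$, each variable has a coefficient of at least $K^m/2$. Moved to the right side, the constant term is positive and at most $K^m(T+1/2)$. So every nonnegative integer solution has $\mathbf1^Tw\leq2T+1$, and hence $|a_j^Tw-b_j|<K$ for all $j$. Reducing modulo $K,K^2,\ldots,K^m$ in turn shows that all these differences vanish. Then $\mathbf1^Tw=T$ follows as well.
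\end{proof}

\subsection{Proof of Theorem~\ref{thm:cover}}

We use two known results. The first is on \emph{representative sets}~\cite{Marx,FLPS}. Fix $r$. Given a family $\mathcal S$ of $r$-element sets and $k$ in unary, one can find in polynomial time a subfamily $\mathcal S'$ of at most $\binom{k+r}r$ sets with the following property: every set of size at most $k$ that is disjoint from some member of $\mathcal S$ is disjoint from some member of $\mathcal S'$.

The second is due to Frank and Tardos~\cite{FT}. Given $w\in\Q^d$ and a positive integer $M$, one can find in polynomial time $\bar w\in\Z^d$ with $\|\bar w\|_\infty\leq2^{4d^3}M^{d(d+2)}$ such that $w^Ty$ and $\bar w^Ty$ have the same sign for all $y\in\Z^d$ with $\|y\|_1<M$.

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
If the instance has length at most $k$, we return it. Otherwise, as in~\cite{Kratsch}, we delete each variable of cost $0$ together with the constraints containing it, and we set each variable of cost more than $k$ to zero. Now every integer vector $z\geq0$ of cost at most $k$ has $\|z\|_1\leq k$. We represent it by the set
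\[
X(z)=\{(i,h):1\leq h\leq z_i\},
\]
which has at most $k$ elements.

For each constraint, with variable set $I$, and each $u\in\{0,\ldots,k\}^I$ that violates it, form the set $\{(i,u_i+1):i\in I\}$. Pad it to size $r$ with dummy elements. This set is disjoint from $X(z)$ if and only if $z_i\leq u_i$ for all $i\in I$, and in that case $z$ violates the constraint too. Let $\mathcal S$ be the family of all these sets, and compute $\mathcal S'$. For each member of $\mathcal S'$ keep one constraint that produced it, and delete all other constraints.

Suppose that $z$ has cost at most $k$ and violates an original constraint. Taking for $u$ the restriction of $z$ to its variables, we see that $X(z)$ is disjoint from a member of $\mathcal S$. So it is disjoint from a member of $\mathcal S'$, and $z$ violates a kept constraint. The new instance is therefore equivalent. After deleting unused variables, it has at most $r\binom{k+r}r$ variables.

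Finally, apply the Frank--Tardos theorem with $M=k+2$ to each kept constraint, viewed as the vector of its at most $r$ coefficients and its right side. This preserves the sign of each entry, and it preserves which vectors $z\geq0$ with $\|z\|_1\leq k$ satisfy the constraint. All numbers now have $\Oh(\log k)$ bits. Listing the nonzero entries takes $\Oh(k^r\log k)$ bits in total.
\end{proof}

\end{document}
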